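# Exact worst-case bounds for convergent stationary first-order methods with a bounded warm-up and cool-down

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact worst cases of constant-step gradient descent are now known. On the progress branch they are attained by one-dimensional Huber functions. We show that the same formulas govern a whole class of methods. Consider a linear first-order method with constant or periodic coefficients and stable finite-dimensional memory, in which every gradient has positive total weight. Assume that, from every initial state, its gradients tend to zero on every $L$-smooth convex function with a minimizer on a Hilbert space. Then there are $K$ and $\kappa_0>0$, depending only on the method, with the following property. Take at least $K$ gradient steps of size $1/L$ before and after $N$ iterations of the method. For every $N$ and every condition ratio $\kappa\in[0,\kappa_0]$, the worst-case final gradient, objective gap and distance are given exactly by the gradient-descent formulas, with $(1-\kappa h)^N$ replaced by the residual polynomial of the scheme. This covers heavy ball, constant-momentum Nesterov, delayed gradients and periodic long steps throughout their regions of convergence. Neither the warm-up nor the cool-down can be omitted in general. Without them, the gradient and distance bounds hold up to a constant factor. The constants $K$ and $\kappa_0$ come from compactness and are not explicit.

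## 1 Introduction

Exact worst-case bounds are usually proved one method at a time, by constructing a certificate. This paper derives them from a qualitative hypothesis: the method converges.

Let $f$ be a function on a real Hilbert space with an $L$-Lipschitz gradient. Assume that $f$ is $\mu$-strongly convex, $0\le\mu<L$, and has a minimizer $x_*$. Write $\kappa=\mu/L$ and $f_*=f(x_*)$.

A *stationary method* makes $p$ queries $\mathbf x_k=(x_{k,1},\dots,x_{k,p})$ per iteration. With $g_{k,a}=\nabla f(x_{k,a})/L$, it follows

$$
\mathbf x_k=\mathbf 1\xi_k+\mathsf Cw_k+\mathsf D\mathbf g_k,\qquad
\xi_{k+1}=\xi_k-b^\top\mathbf g_k,\qquad
w_{k+1}=\mathsf Aw_k+\mathsf B\mathbf g_k. \tag{1.1}
$$

The memory $w_k$ is a finite, possibly empty, tuple of vectors. The real matrix $\mathsf A$ has spectral radius less than one, and $\mathsf D$ is strictly lower triangular. If all further gradients vanished, the method would come to rest at $\xi_k$. Thus $b_a$ is the total weight of the gradient $g_{k,a}$. We assume

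$$b_a>0\quad(1\le a\le p),\qquad\text{and put}\qquad h=\sum_a b_a .$$

A method with periodic coefficients is treated by counting one period as one iteration.

Call the method *convergent* if $\mathbf g_k\to0$ for every convex function with an $L$-Lipschitz gradient and a minimizer, on every Hilbert space, from every initial state $(\xi_0,w_0)$. No rate or uniformity is assumed.

A *plain step* is $x\mapsto x-\nabla f(x)/L$. The *padded scheme* has three phases.

1. Take $K_1$ plain steps from $x_0$.
2. Run $N$ iterations of (1.1), starting with $\xi$ at the current point and $w=0$.
3. Take $K_2$ plain steps from the final value of $\xi$.

Its output is $x_n$, where $n=K_1+N+K_2$. On the quadratic $\mu x^2/2$ we have $x_n=\Pi x_0$, where $\Pi=\Pi(\kappa)$ is the *residual polynomial*. Define

$$
S=\begin{cases}K_1+K_2+hN,&\kappa=0,\\ (\Pi^{-1}-1)/\kappa,&\kappa>0,\end{cases}
\qquad T=2S+\kappa S^2. \tag{1.2}
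$$

**Theorem 1.1** (Exact bounds from convergence)**.** *For every convergent stationary method with positive weights $b_a$ there are $K\in\mathbb N$ and $\kappa_0>0$ such that the following holds for all $K_1,K_2\ge K$, all $N\ge0$ and all $0\le\kappa\le\kappa_0$. We have $0<\Pi\le1$, and the padded scheme satisfies*

$$\|\nabla f(x_n)\|\le\frac{L\|x_0-x_*\|}{1+S}, \tag{1.3}$$

$$f(x_n)-f_*\le\frac{L\|x_0-x_*\|^2}{2(1+T)}, \tag{1.4}$$

$$\|\nabla f(x_n)\|^2\le\frac{2L\,(f(x_0)-f_*)}{1+T}, \tag{1.5}$$

$$
\begin{gathered}
\|x_n-x_*\|\le\Pi\|x_0-x_*\|,\qquad \|\nabla f(x_n)\|\le\Pi\|\nabla f(x_0)\|,\\
f(x_n)-f_*\le\Pi^2(f(x_0)-f_*).
\end{gathered} \tag{1.6}
$$

*All six constants are best possible. One-dimensional Huber functions attain (1.3)–(1.5).*

For $\kappa>0$ the factor in (1.3) is

$$\frac1{1+S}=\frac{\kappa\Pi}{1-(1-\kappa)\Pi}.$$

This is the progress expression of [1], with $\Pi$ in place of $(1-\kappa h)^N$. The worst case over all functions and dimensions is therefore determined by a run on one scalar quadratic.

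For example, Nesterov's method with step $1/L$ is convergent for every constant momentum $\beta\in[0,1)$. On convex functions, its sufficiently padded version has worst-case final gradient exactly

$$\frac{L\|x_0-x_*\|}{1+K_1+K_2+N/(1-\beta)} .$$

The proof also controls the method without padding.

**Corollary 1.2** (The unpadded method)**.** *Fix a method as in Theorem 1.1, and let $S,\Pi$ correspond to $K_1=K_2=K$. There is a constant $C$, depending only on the method, with the following property. Let $0\le\kappa\le\kappa_0$ and run $N\ge1$ iterations of (1.1) from $w_0=0$. If $x$ is $\xi_N$ or a query of the last iteration, then*

$$\|\nabla f(x)\|\le\frac{CL\|\xi_0-x_*\|}{1+S},\qquad \|x-x_*\|\le C\,\Pi\,\|\xi_0-x_*\|.$$

*In particular, for $0<\kappa\le\kappa_0$ the worst-case linear rate of $\xi_N$ equals its rate on $\mu x^2/2$.*

### 1.1 Source of the problem and prior work

Drori and Teboulle [3] and Taylor, Hendrickx and Glineur [2] found that Huber functions repeatedly appear as worst cases, and conjectured the corresponding formulas. Theorem 1.1 gives a general reason for this behavior. The closest results are the following.

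- For constant-step gradient descent, Goyal [1] proves the exact gradient–distance bound, after the convex case of Jones [4]. Kim [5] proves the gap–distance bound, and Rotaru, Glineur and Patrinos [6] the gradient–gap bound. These results include an oscillation branch and need no padding, so they are not special cases of Theorem 1.1. Our potential $\mathcal P_S$ is the joint terminal potential of [1, (5.8)].
- At $\kappa=0$, that potential underlies the composition of step-size schedules by Grimmer, Shu and Wang [7] and Zhang and Jiang [8].
- Liu [9] uses the same potential to prove exact Huber bounds on convex functions for gradient descent with periodic extrapolation after a warm-up, in explicit coefficient ranges. This is the closest precedent for the form of our theorem.
- Integral quadratic constraints and Lyapunov searches [10, 11] certify rates of given stationary methods. Duality between certificates and rotating or periodic trajectories is used by Kharitenko and Scherer [12] for stability, and by Pokutta and Stellato [13] for the linear rate of tuned Nesterov acceleration. Pasechnyuk-Vilensky and Takáč [14] give multiplier criteria for exact quadratic rates in heavy-ball dynamics. Section 4 uses the same separation idea.

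The new step is to apply that separation *modulo constant gradients*. The resulting Lyapunov inequality is an equality on Huber trajectories and is strict in every other direction. This strictness absorbs all remaining error terms, so the final constants are exact.

### 1.2 Normalization

Take $L=1$, $x_*=0$ and $f_*=0$. The letters $k,l$ index iterations and $i,j$ index queries. When used as a query index, $k$ means the first query $(k,1)$. Positive constants $c,C$ and the constants in $O(\cdot)$ depend only on the method, unless stated otherwise.

## 2 Interpolation and plain steps

For a point $x$ with gradient $g$, put

$$u=g-\kappa x,\qquad y=x-g,\qquad \phi=(1-\kappa)\Big(f(x)-\frac\kappa2\|x\|^2\Big)-\frac12\|u\|^2 .$$

The function $\tilde f=f-\kappa\|\cdot\|^2/2$ is convex and $(1-\kappa)$-smooth. Its interpolation inequality [2] reads

$$
\begin{aligned}
Q_{ij}&:=\phi_i-\phi_j-\langle u_j,y_i-y_j\rangle\\
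&=(1-\kappa)\big(\tilde f_i-\tilde f_j-\langle u_j,x_i-x_j\rangle\big)-\tfrac12\|u_i-u_j\|^2\ge0 .
\end{aligned} \tag{2.1}
$$

Write $q_j=Q_{*j}=\langle u_j,y_j\rangle-\phi_j\ge0$. Subtraction gives

$$
Q_{ij}=Q_{ik}-Q_{jk}-\langle u_j-u_k,y_i-y_j\rangle,\qquad
q_j-q_k=\langle u_j-u_k,y_j\rangle-Q_{jk}. \tag{2.2}
$$

We need the standard converse at $\kappa=0$.

**Lemma 2.1** (Realizing data)**.** *Suppose that $(y_i,u_i,\phi_i)$ satisfy $Q_{ij}\ge0$, the $u_i$ are bounded, and $\min_i\phi_i$ is attained. Then some convex $1$-smooth function with a minimizer has gradient $u_i$ and value $\phi_i+\|u_i\|^2/2$ at $x_i=y_i+u_i$.*

*Proof.* The function

$$\Phi(y)=\max\Big\{\min_i\phi_i,\ \sup_j\big[\phi_j+\langle u_j,y-y_j\rangle\big]\Big\}$$

is convex and Lipschitz. It satisfies $\Phi(y_i)=\phi_i$ and $u_i\in\partial\Phi(y_i)$, and it attains its minimum. Take its Moreau envelope. □

For $S\ge0$ and $T=2S+\kappa S^2$, define

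$$
\begin{aligned}
\mathcal P_S(x)&=\|x+Sg\|^2-2Sq=(1+\kappa S)\|x\|^2+2(1-\kappa)Sf(x)+S(S+1)\|g\|^2,\\
\mathcal V_S(x)&=2f(x)+T\|g\|^2 .
\end{aligned} \tag{2.3}
$$

**Lemma 2.2** (Plain steps)**.** *If $x_1=x_0-g_0$ and $S'=(S+1)/(1-\kappa)$, then $\mathcal P_{S'}(x_1)\le\mathcal P_S(x_0)$ and $\mathcal V_{S'}(x_1)\le\mathcal V_S(x_0)$.*

*Proof.* Let $d=u_1-u_0$. Then $g_1=(1-\kappa)g_0+d$, so $x_1+S'g_1=x_0+Sg_0+S'd$. Since $y_0=x_1$ and $y_0-y_1=g_1$, (2.2) gives

$$\langle d,x_1\rangle=q_1-q_0-Q_{01},\qquad \langle d,g_1\rangle=-Q_{01}-Q_{10}.$$

Hence

$$\mathcal P_S(x_0)-\mathcal P_{S'}(x_1)=2(S'-S)q_0+2S'Q_{01}+S'^2\big(2Q_{01}+2Q_{10}+\|d\|^2\big)\ge0 .$$

Next, $\langle d,g_1\rangle\le0$ gives $\|g_1\|\le(1-\kappa)\|g_0\|$. The inequality $Q_{01}\ge0$ says that

$$2(f_0-f_1)\ge\|g_0\|^2+\frac{\|g_1\|^2}{1-\kappa}.$$

The second claim follows because $T'=(T+1)/(1-\kappa)^2+1/(1-\kappa)$. □

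## 3 Trajectories modulo constant gradients

In Sections 3–5 we take $\kappa=0$.

### 3.1 Drifting trajectories

A *schedule* labels each integer as *plain* or *main*, with the main labels consecutive. A main iteration follows (1.1). A plain iteration has one query $x_k=\xi_k$ and sets $\xi_{k+1}=\xi_k-g_k$. The memory $w_k$ is zero unless iterations $k-1$ and $k$ are both main.

Feed the constant scalar input $1$ to this linear recursion. At a main iteration preceded by $r\le\infty$ main iterations, the memory is

$$\bar w_k=(I-\mathsf A^r)(I-\mathsf A)^{-1}\mathsf B\mathbf 1,\qquad \mathsf A^\infty:=0 .$$

At a plain iteration $\bar w_k=0$. Call this the *unit solution*, and write its queries as $-t_i$. The increment $h_k=t_{k+1}-t_k$ equals $1$ between plain iterations. Between main iterations it tends to $h$ as $r\to\infty$, and equals $h$ when $r=\infty$.

A *drifting trajectory* consists of a Hilbert-space solution $(\xi,w,x,u)$ of the linear recursion, with inputs $u_i$ in place of $g_i$, and real numbers $\psi_i,\alpha_i$ such that

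$$Q_{ij}:=\psi_i-\psi_j-\langle u_j,y_i-y_j\rangle+\alpha_j(t_i-t_j)\ge0,\qquad y_i=x_i-u_i. \tag{3.1}$$

Its *energy* is $e_i=\alpha_i+\frac12\|u_i\|^2$. A run on a convex $1$-smooth function is a drifting trajectory with $\psi=\phi$ and $\alpha=0$. Informally, $\alpha_i$ records the inner product of $u_i$ with a large constant gradient that has been removed.

The following *changes of frame* preserve every $Q_{ij}$, every difference $e_i-e_j$, and the vectors $u_i-u_j$ and $w_k-\bar w_ku_j$.

- (F1) Translate all positions, or add a constant to $\psi$.
- (F2) Replace $(\psi_i,\alpha_i)$ by $(\psi_i+at_i,\ \alpha_i-a)$, where $a\in\mathbb R$.
- (F3) Subtract a vector $z$ times the unit solution. Using the old values of $y_i,u_i$, replace $(\psi_i,\alpha_i)$ by $(\psi_i-\langle z,y_i\rangle,\ \alpha_i+\langle u_i-z,z\rangle)$.

To check (F3), note that $y_i-y_j$ gains $(t_i-t_j)z$ and every $e_i$ loses $\|z\|^2/2$.

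The vector $r_k=y_{k+1}-y_k+h_ku_k$ is also independent of the frame. Expanding (3.1) gives, for every query $j$,

$$Q_{k+1,j}-Q_{k,j}=Q_{k+1,k}+\langle u_k-u_j,r_k\rangle+h_k\Big(e_j-e_k-\frac12\|u_k-u_j\|^2\Big). \tag{3.2}$$

Here $k$ and $k+1$ stand for first queries.

### 3.2 Profiles

On a window of iterations $[k,l]$, choose the frame with $\xi_k=u_k=0$ and $\psi_k=\alpha_k=0$. The *profile* $\pi_{[k,l]}$ consists of the Gram matrix of $w_k$ and the inputs $u_i$ in the window, together with the numbers $\psi_i,\alpha_i$. We use the Euclidean norm on profiles.

The quantities $Q_{ij}$, $e_i-e_j$ and the profiles of subwindows are linear functions of $\pi_{[k,l]}$. The possible profiles form a finite-dimensional closed convex cone: the Gram matrix is positive semidefinite and all $Q_{ij}\ge0$.

**Lemma 3.1** (Compactness and stability)**.**

*(a) On a fixed window of at least two iterations, the norm of a profile is at most a constant times the largest norm of its two-iteration subprofiles. The constant may depend on the window.*

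*(b) Consider drifting trajectories of one schedule on intervals that increase to an infinite interval. If the profiles on each fixed $[k,k+1]$ are bounded, then along a subsequence all profiles converge to those of a drifting trajectory on the infinite interval.*

*(c) Suppose a linear functional is positive on all nonzero profiles of a window. Then it is at least $c\|\pi\|$ on the cone. This remains true after every sufficiently small perturbation of its coefficients and of the coefficients of the $Q_{ij}$.*

*Proof.* Suppose all two-iteration subprofiles vanish. Then $u$ is constant and $w_k=\bar w_ku_k$. In the normalized frame $u=w=0$, and the overlapping subwindows give $\alpha=\psi=0$. Now (a) follows from compactness of the unit sphere of the cone.

For (b), normalize the frame at one fixed iteration. By (a) and a diagonal argument, all inner products and scalars converge along a subsequence. The limiting positive semidefinite kernel is a Gram kernel in a Hilbert space. The recursion persists, because it is expressed by the vanishing of squared norms.

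If (c) failed, a sequence of counterexamples of norm one would converge to a nonzero profile on which the original functional is nonpositive. □

## 4 Convergence forces a strict Lyapunov inequality

In this section every iteration is main.

**Lemma 4.1** (Rigidity)**.** *Let a drifting trajectory on $k\ge0$ have profiles that are invariant under the shift $k\mapsto k+1$. If $\sigma:=e_0-e_1\le0$, then all its profiles vanish.*

*Proof.* Constants in this proof may depend on the trajectory.

*The inputs are bounded.* By invariance, $Q_{k+1,k}$ and $\|r_k\|$ are constant and $e_0-e_k=k\sigma$. Thus (3.2) gives

$$Q_{k+1,0}-Q_{k,0}\le C+hk\sigma-\frac h4\|u_k-u_0\|^2 .$$

Sum over $k<l$ and use $Q_{l,0}\ge0$. It follows that $\sigma=0$ and $\sum_{k<l}\|u_k-u_0\|^2\le Cl$. Invariance also gives

$$\|u_l-u_0\|\le\|u_k-u_0\|+\|u_{l-k}-u_0\|\qquad(0\le k\le l).$$

Averaging over $k$ shows that $u_l$ is bounded. Since $\|u_{k,a}-u_k\|$ does not depend on $k$, all inputs are bounded.

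*Removing the mean.* Take the frame $u_0=0$. The shift defines a linear isometry $U$ on the closed span of the vectors $u_i-u_j$ and the components of $w_k-\bar w_ku_j$. The affine isometry $z\mapsto Uz+u_1$ sends $u_{k,a}$ to $u_{k+1,a}$.

This map has a bounded orbit, so a weak cluster point of the Cesàro means of that orbit is a fixed point. By the mean ergodic theorem, the Cesàro means of every orbit then converge strongly to a fixed point. Apply this to the orbit $b^\top\mathbf u_k/h$, and use its limit as $z$ in (F3). In the new frame,

$$u_{k,a}=U^ku_{0,a},\qquad w_k=U^kw_0,\qquad \xi_k=o(k),\qquad y_{k,a}=o(k).$$

*Removing the drift.* Since $\sigma=0$, the energy $e_{k,a}$ is independent of $k$. So is $\|u_{k,a}\|$, and therefore $\alpha_{k,a}=\alpha_{0,a}$. Both $Q_{ij}$ and $\langle u_j,y_i-y_j\rangle$ are shift invariant. By (3.1), so is $\psi_i-\psi_j$. Hence $\psi_{k,a}=\psi_{0,a}-k\delta$ for one real number $\delta$.

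Apply (3.1) in both orders to the queries $(k,a)$ and $(0,a)$. Dividing by $k$ and letting $k\to\infty$ gives $h\alpha_{0,a}=\delta$ for every $a$. After (F2), $\alpha=0$ and $\psi$ is periodic.

By Lemma 2.1, the trajectory is now a run on a smooth convex function with a minimizer. Convergence gives $u_{k,a}\to0$. These vectors have constant norm, so $u=0$. Then $w_k=\mathsf A^kw_0\to0$, and in the same way $w=0$. Finally, (3.1) forces $\psi$ to be constant. □

**Proposition 4.2** (Strict Lyapunov inequality)**.** *There are $m\ge1$, $c>0$ and a linear functional $W$ such that every drifting trajectory on $[0,m+1]$ satisfies*

$$e_0+W(\pi_{[0,m]})-e_1-W(\pi_{[1,m+1]})\ge c\,\|\pi_{[0,m+1]}\|. \tag{4.1}$$

*Proof.* Suppose that for every $m$ there is a nonzero profile on $[0,m+1]$ with

$$\pi_{[0,m]}=\pi_{[1,m+1]},\qquad e_0-e_1\le0. \tag{4.2}$$

Its two-iteration subprofiles are all equal, and they are nonzero by Lemma 3.1(a). Scale them to norm one. Lemma 3.1(b) then produces a trajectory that contradicts Lemma 4.1. Hence, for some $m$, no nonzero profile satisfies (4.2).

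The cone on $[0,m+1]$ contains no line. Indeed, if both $\pi$ and $-\pi$ belong to it, then the Gram matrix and all $Q_{ij}$ vanish. Taking $j=0$ in (3.1) gives $\psi=0$. Then $\alpha=0$, because the $t_i$ are not all equal.

The convex hull $\mathcal B$ of the unit vectors of the cone is therefore compact and does not contain zero. Its image under

$$\pi\mapsto\big(\pi_{[0,m]}-\pi_{[1,m+1]},\ e_0-e_1\big)$$

misses the closed ray $\{0\}\times(-\infty,0]$. Strict separation gives $W$ and $\lambda\ge0$ such that

$$W(\pi_{[0,m]}-\pi_{[1,m+1]})+\lambda(e_0-e_1)>0\qquad\text{on }\mathcal B .$$

By compactness we may increase $\lambda$ slightly, so that $\lambda>0$. Divide by $\lambda$. □

## 5 Crossing the junctions

Return to a general schedule. A *checkpoint* is an iteration $k$ of one of two kinds:

- a plain iteration, where we set $W_k=0$;
- an iteration such that $k,\dots,k+m$ are main, where we set $W_k=W(\pi_{[k,k+m]})$.

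Put $\Gamma_k=e_k+W_k$. A *segment* is a pair of checkpoints $k<l$. Its window is $[k,l]$ if $l$ is plain and $[k,l+m]$ otherwise. Call the segment *dissipative* if $\Gamma_k-\Gamma_l>0$ for every nonzero profile on its window.

A step between two plain iterations is dissipative, because

$$e_0-e_1=Q_{01}+Q_{10}+\tfrac12\|u_1-u_0\|^2 .$$

A step between main checkpoints is dissipative when sufficiently many main iterations precede it. This follows from Proposition 4.2 and Lemma 3.1(c), which also give a uniform constant $c$.

**Lemma 5.1** (Junctions)**.** *Fix a schedule whose main iterations form a finite interval or a half-line. Then the segment $(-J,J)$ is dissipative for all large $J$.*

*Proof.* Choose $k_0$ so that the steps $(k,k+1)$ with $k<-k_0$ or $k\ge k_0$ are uniformly dissipative. Let $E_k$ be the norm of the profile of such a step, and let $\pi_{\rm c}$ be the profile of the segment $(-k_0,k_0)$.

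*A limiting counterexample.* Suppose that for arbitrarily large $J$ some nonzero profile has $\Gamma_{-J}\le\Gamma_J$. Summing over the outer steps gives

$$c\sum_kE_k\le\Gamma_{k_0}-\Gamma_{-k_0}\le C\|\pi_{\rm c}\|.$$

By Lemma 3.1(a), $\pi_{\rm c}\neq0$. Scale it to norm one and apply Lemma 3.1(b). We obtain a drifting trajectory on $\mathbb Z$ with

$$\|\pi_{\rm c}\|=1,\qquad \sum_kE_k<\infty,\qquad \Gamma_{-k}\le\Gamma_k\quad(k\ge k_0).$$

As $|k|\to\infty$, the quantities $W_k$, $r_k$, $Q_{k+1,k}$ and $e_{k,a}-e_k$ tend to zero. Since $\Gamma$ is nonincreasing on both tails, the energies have finite limits $e_\pm$ at $\pm\infty$, and $e_-\le e_+$. Also $h_k\to h_\pm\in\{1,h\}$.

*The drift vanishes.* Add (3.2) for two queries $j,j'$. Use

$$\|u_k-u_j\|^2+\|u_k-u_{j'}\|^2\ge\tfrac12\|u_j-u_{j'}\|^2$$

and $\langle u_k-u_j,r_k\rangle\le\|r_k\|(1+\|u_k-u_j\|^2)$. As $k\to\infty$, the increments of $Q_{k,j}+Q_{k,j'}$ have upper limit at most

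$$h_+\Big(e_j+e_{j'}-2e_+-\tfrac14\|u_j-u_{j'}\|^2\Big).$$

The sequence is nonnegative, so this number is nonnegative. Taking $j=j'$ far in the past gives $e_-=e_+$. The same inequality then shows that the inputs converge to a common limit at both ends.

Use (F3) and (F2) to make that limit and $e_\pm$ equal to zero. The right side of (3.2) now tends to $h_\pm\alpha_j$ as $k\to\pm\infty$. Nonnegativity of $Q_{k,j}$ gives $\alpha_j\ge0$ from the right tail and $\alpha_j\le0$ from the left. Thus $\alpha=0$.

*The trajectory is at rest.* We claim that $\Gamma_k\ge0$ for $k\le-k_0$. At a plain iteration, $\Gamma_k=\|u_k\|^2/2$. At a main iteration, realize the data on $[k,k+m]$ by Lemma 2.1, and run (1.1) forever from $(\xi_k,w_k)$. Along this run $\Gamma$ is nonincreasing by (4.1). Convergence makes the gradients and the memory tend to zero. So do the profiles, since $0\le Q_{ij}\le\langle u_i-u_j,y_i-y_j\rangle$. Hence $\Gamma$ tends to zero along this run, which proves the claim.

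On the left tail, $\Gamma$ is nonnegative and nonincreasing, with limit zero at $-\infty$. It therefore vanishes there, and so do the $E_k$. Consequently $u=0$ and $w=0$ on that tail.

The scheme then never leaves its resting point. Indeed, $x_i=x_j$ gives $0\le Q_{ij}+Q_{ji}=-\|u_i-u_j\|^2$, so by induction every later input is zero. By (3.1), $\psi$ is constant. This contradicts $\|\pi_{\rm c}\|=1$. □

**Proposition 5.2** (Decomposition)**.** *There is $K_0$ such that every padded scheme with $K_1,K_2\ge K_0$ can be cut into plain steps and dissipative segments $(k,l)$ with $l\ge K_1$. The lengths of these segments are bounded. The constant and the allowed perturbation in Lemma 3.1(c) can be chosen independently of the segment and of $K_1,K_2,N$.*

*Proof.* Apply Lemma 5.1 to the two half-line schedules. This gives an *entry segment* and an *exit segment*, each extending $J$ iterations on both sides of its junction. Take $J$ so large that a main step preceded by $J$ main iterations lies within half of the perturbation allowed for (4.1).

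For $N\ge N_0$, with $N_0$ large, the entry segment occurs unchanged in the padded scheme. The exit segment occurs up to half of its allowed perturbation. Join the two by single main steps.

For each $1\le N<N_0$, Lemma 5.1 supplies one segment that contains the whole main phase. For $N=0$ there are only plain steps. Only finitely many model segments have been used, and we take $K_0$ large enough to accommodate all of them. □

## 6 Positive curvature and the joint potentials

We now consider an actual run of the padded scheme, with $\kappa\ge0$ small and $u_i=g_i-\kappa x_i$.

### 6.1 Adapted coordinates

At a main iteration,

$$(I-\kappa\mathsf D)\mathbf g_k=\kappa\mathbf 1\xi_k+\kappa\mathsf Cw_k+\mathbf u_k. \tag{6.1}$$

At plain iterations set $\ell_k=0$, $b_{k,1}=1$ and $\rho_k=1-\kappa$. Define backwards through the main phase

$$
\mathbf b_k^\top=(b-\mathsf B^\top\ell_{k+1})^\top(I-\kappa\mathsf D)^{-1},\qquad
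\rho_k=1-\kappa\mathbf b_k^\top\mathbf 1,\qquad
\ell_k=\frac{\mathsf A^\top\ell_{k+1}-\kappa\mathsf C^\top\mathbf b_k}{\rho_k}.
$$

In a norm where $\mathsf A^\top$ is a strict contraction, this recursion preserves a ball of radius $O(\kappa)$. Hence, uniformly in $k$ and $N$,

$$\ell_k=O(\kappa),\qquad b_{k,a}=b_a+O(\kappa)>0,\qquad 0<\rho_k\le1 .$$

Put

$$\zeta_k=\xi_k+\ell_k^\top w_k,\qquad v_k=\kappa\zeta_k+u_k .$$

At plain iterations $\zeta_k=x_k$ and $v_k=g_k$. Substitution of (6.1) gives, at every iteration,

$$\zeta_{k+1}=\rho_k\zeta_k-\sum_ab_{k,a}u_{k,a}=\zeta_k-\sum_ab_{k,a}(v_k+u_{k,a}-u_k). \tag{6.2}$$

Set $\hat w_k=0$ at plain iterations and at the first main iteration. Define forwards through the main phase

$$\rho_k\hat w_{k+1}=\mathsf A\hat w_k+\mathsf B(I-\kappa\mathsf D)^{-1}\big(\mathbf 1+\kappa(\mathsf C-\mathbf 1\ell_k^\top)\hat w_k\big).$$

The same contraction argument gives $\hat w_k=\bar w_k+O(\kappa)$ uniformly. Let $\omega_k=w_k-\hat w_kv_k$.

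On a window starting at $k$, write $d_i=u_i-u_k$. Induction with (6.1) and (6.2) gives three facts for all $i,l$ in the window.

- The vectors $g_i$, $x_i-\zeta_k$ and $y_i-\zeta_k$ are linear combinations of $v_k$, $\omega_k$ and the $d_j$.
- The vector $v_l-\rho_k\cdots\rho_{l-1}v_k$ is a linear combination of the $d_j$.
- The components of $\omega_l$ are linear combinations of $\omega_k$ and the $d_j$. The recursion for $\hat w$ cancels the coefficient of $v_k$.

On windows of bounded length, all coefficients are within $O(\kappa)$ of their values at $\kappa=0$.

Define the profile of the run on this window by

$$\pi=\Big(\operatorname{Gram}(\omega_k,(d_i)),\quad \psi_i=Q_{ik},\quad \alpha_i=\langle d_i,v_k\rangle\Big), \tag{6.3}$$

with $Q$ as in (2.1). By (2.2) and the three facts, every $Q_{ij}$ and every subwindow profile is a linear function of $\pi$. At $\kappa=0$ these are the linear maps of Section 3, as (F3) with $z=u_k$ shows. For $\kappa>0$ they differ from those maps by $O(\kappa)$.

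Define $W_k$ from the profiles (6.3). At $\kappa=0$ we have $e_l-e_k=\alpha_l+\frac12\|d_l\|^2$. Proposition 5.2 and Lemma 3.1(c) therefore give, for small $\kappa$ and every segment $(k,l)$ of the decomposition,

$$\Delta:=W_k-W_l-\alpha_l-\tfrac12\|d_l\|^2\ \ge\ c\|\pi\|. \tag{6.4}$$

### 6.2 Monotonicity

Choose any $S_0\ge0$ and put $A_0=1+\kappa S_0$. Define

$$A_{k+1}=A_k/\rho_k,\qquad \lambda_{k,a}=A_{k+1}b_{k,a}>0,\qquad S_{k+1}=S_k+\sum_a\lambda_{k,a}.$$

Then $A_k=1+\kappa S_k$. On a plain step, $S_k$ is updated as in Lemma 2.2. Put

$$T_k=2S_k+\kappa S_k^2,\qquad z_k=\zeta_k+S_kv_k=A_k\zeta_k+S_ku_k .$$

Let $F_k(x)=f_k+\langle g_k,x-x_k\rangle+\frac\kappa2\|x-x_k\|^2$, so that $\nabla F_k(\zeta_k)=v_k$. At checkpoints define

$$P_k=\|z_k\|^2-2S_kq_k+2S_k^2W_k,\qquad V_k=2F_k(\zeta_k)+T_k\|v_k\|^2+2T_kW_k .$$

At plain checkpoints these equal $\mathcal P_{S_k}(x_k)$ and $\mathcal V_{S_k}(x_k)$.

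**Proposition 6.1** (Joint potentials)**.** *There are $K\ge K_0$ and $\kappa_0>0$ such that, for $K_1,K_2\ge K$ and $\kappa\le\kappa_0$, every segment $(k,l)$ of the decomposition satisfies*

$$P_l\le P_k-cS_l^2\|\pi\|,\qquad V_l\le V_k .$$

*Proof.* Sums over $j$ run over the queries of iterations $k,\dots,l-1$. Put $\varepsilon=\kappa+1/S_l=A_l/S_l$. Since $S_l\ge K_1$, we have $\varepsilon\le\kappa_0+1/K$. Moreover $\lambda_j/S_l=O(\varepsilon)$ and $S_k/S_l=1+O(\varepsilon)$. None of the implied constants below depends on $K$.

By (6.2), $A_l\zeta_l=A_k\zeta_k-\sum_j\lambda_ju_j$. Therefore

$$z_l-z_k=S_ld_l-\sum_j\lambda_jd_j .$$

The second identity in (2.2) and the first of the three facts give

$$\langle d_j,\zeta_k\rangle=q_j-q_k+O(\|\pi\|),$$

and the same holds with $l$ in place of $j$. Since $S_l-\sum_j\lambda_j=S_k$, we get

$$\langle z_l-z_k,\zeta_k\rangle=S_lq_l-S_kq_k-\sum_j\lambda_jq_j+O(S_l\|\pi\|).$$

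The remaining part of $\|z_l\|^2-\|z_k\|^2$ is

$$2S_k\langle z_l-z_k,v_k\rangle+\|z_l-z_k\|^2=S_l^2\big(2\alpha_l+\|d_l\|^2+O(\varepsilon\|\pi\|)\big).$$

Together these give

$$P_k-P_l=2\sum_j\lambda_jq_j+2S_l^2\big(\Delta+O(\varepsilon\|\pi\|)\big). \tag{6.5}$$

For $V$, put $\theta=(S_l-S_k)/A_l=O(1)$ and $\eta=\sum_j\lambda_jd_j/A_l$. Then

$$\zeta_l=\zeta_k-\theta v_k-\eta,\qquad v_l=(1-\kappa\theta)v_k+d_l-\kappa\eta .$$

By (2.1),

$$F_l(\zeta_l)-F_k(\zeta_l)=\frac{Q_{lk}+\|d_l\|^2/2}{1-\kappa}+\langle d_l,\zeta_l-x_l\rangle=O(\|\pi\|).$$

Expanding the quadratic $F_k$ at $\zeta_k$ therefore gives

$$2F_l(\zeta_l)=2F_k(\zeta_k)-(2\theta-\kappa\theta^2)\|v_k\|^2+O(\|\pi\|).$$

We also have

$$\|v_l\|^2=(1-\kappa\theta)^2\|v_k\|^2+2\alpha_l+\|d_l\|^2+O(\kappa\|\pi\|).$$

The identity $(1-\kappa\theta)^2T_l=T_k+2\theta-\kappa\theta^2$ cancels the coefficient of $\|v_k\|^2$ exactly. It also shows that $T_k/T_l=1+O(\varepsilon)$. Hence

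$$V_k-V_l=2T_l\big(\Delta+O(\varepsilon\|\pi\|)\big). \tag{6.6}$$

Choose $K$ large and $\kappa_0$ small. Then (6.4) absorbs the errors in (6.5) and (6.6), and $\lambda_jq_j\ge0$ completes the proof. □

## 7 Recovering the bounds

Lemma 2.2 and Proposition 6.1 cover the whole scheme. Thus, for every $S_0\ge0$,

$$\mathcal P_{S_n}(x_n)\le\mathcal P_{S_0}(x_0),\qquad \mathcal V_{S_n}(x_n)\le\mathcal V_{S_0}(x_0). \tag{7.1}$$

On the quadratic $\kappa x^2/2$ we have $u=0$, so (6.2) gives $\Pi=\rho_0\cdots\rho_{n-1}\in(0,1]$. The recursion for $S_k$ then gives $S_n=S+S_0/\Pi$, with $S$ as in (1.2). Taking $S_0=0$ yields

$$(1+\kappa S)\|x_n\|^2+2(1-\kappa)Sf_n+S(S+1)\|g_n\|^2\le\|x_0\|^2, \tag{7.2}$$

$$2f_n+T\|g_n\|^2\le2f_0. \tag{7.3}$$

Insert $\|x_n\|\ge\|g_n\|$ and $2f_n\ge\|g_n\|^2$. Then (7.2) gives (1.3), and (7.3) gives (1.5).

Bound (1.4) follows from (7.2) and the identity

$$(1-\kappa)\big(\mathcal P_S(x)-2(1+T)f(x)\big)=\|y-Su\|^2+2(1+S)(1+\kappa S)\,q\ge0 .$$

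To verify it, substitute $x+Sg=(1+\kappa S)x+Su$, $y=(1-\kappa)x-u$, and

$$2f(x)=\kappa\|x\|^2+2\langle u,x\rangle-\frac{\|u\|^2+2q}{1-\kappa}.$$

For (1.6), note that $1+\kappa T=(1+\kappa S)^2=\Pi^{-2}$. The distance bound follows from (7.2), using $2f_n\ge\kappa\|x_n\|^2$ and $\|g_n\|\ge\kappa\|x_n\|$. The gap bound follows from (7.3), using $\|g_n\|^2\ge2\kappa f_n$. For the gradient bound, divide the first inequality of (7.1) by $S_0^2$ and let $S_0\to\infty$.

*Proof of Corollary 1.2.* Let $R=\|\xi_0\|$. For $N<N_0$, the claims follow from Lipschitz continuity of the gradient.

Otherwise, regard the run as the main phase of a padded scheme with $K_1=K_2=K$ whose warm-up has been skipped, and append the cool-down. Use the scalars $S_k,A_k$ of the full scheme with $S_0=0$. The right end of the entry segment is reached in a bounded number of Lipschitz steps, so $P\le CR^2$ there. Proposition 6.1 applies to all later segments.

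Let $(k,l)$ be the exit segment, with profile $\pi$. We obtain

$$\mathcal P_{S_l}(x_l)+cS_l^2\|\pi\|\le CR^2 .$$

Thus $\|x_l\|\le CR/A_l$. The vectors $v_l=g_l$, $\omega_k$ and $d_i$ have norm at most $CR/S_l$. By the three facts of Section 6.1, so do $v_k$, every gradient in the window, and every difference $x_i-x_l$.

This window contains $\xi_N$ and the queries of the last main iteration. Only boundedly many steps follow $l$, so $1+S\le CS_l$ and $\Pi^{-1}\le CA_l\le CS_l$. Both estimates follow. Finally, on the quadratic we have $\xi_N=(1-\kappa)^{-2K}\Pi\,\xi_0$, which identifies the linear rate. □

## 8 Sharpness

We use the Huber functions of [2]. For $\tau>0$, let $f_\tau(0)=0$ and

$$f_\tau'(x)=\kappa x+(1-\kappa)\max\{-\tau,\min\{x,\tau\}\}.$$

This function is $1$-smooth and $\kappa$-strongly convex. For $x\ge\tau$ it has $u=(1-\kappa)\tau$. Direct substitution gives

$$2f_\tau\big((1+S)\tau\big)=(1+T)\tau^2. \tag{8.1}$$

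Run the linear recursion from $x_0>0$ with every $u_i$ equal to $(1-\kappa)\tau$, and take $S_0=0$. Then $\omega_k=0$, $v_k=g_0/A_k>0$, and

$$(1+\kappa S)x_n=x_0-(1-\kappa)S\tau. \tag{8.2}$$

We check that every query is at least $x_n$. By (6.2), $\zeta_k-\zeta_{k+1}\ge cv_k$, which settles the plain queries. At a main iteration $|x_{k,a}-\zeta_k|\le Cv_k$, while

$$\zeta_k-x_n\ge c\,v_k\sum_{r=0}^{K-1}(1-C\kappa)^r .$$

After increasing $K$ and decreasing $\kappa_0$, the last bound exceeds $Cv_k$. Hence, whenever $x_n\ge\tau$, the recursion is the actual run on $f_\tau$.

Take $x_0=(1+S)\tau$. Then (8.2) gives $x_n=g_n=\tau$. This is equality in (1.3), and by (8.1) also in (1.5).

Take $x_0=(1+T)\tau$. Then $x_n=(1+S)\tau$, and (8.1) gives equality in (1.4).

For $\kappa>0$, the quadratic $\kappa x^2/2$ attains all three bounds in (1.6). For $\kappa=0$, their common constant $1$ is approached by $f_\tau$ as $\tau\to0$ with $x_0$ fixed. Rescaling restores a general $L$ and completes the proof of Theorem 1.1. □

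## 9 Examples and limits of the result

### 9.1 Methods covered

*Heavy ball.* For $x_{k+1}=x_k-\gamma g_k+\beta(x_k-x_{k-1})$ with $\gamma>0$ and $0\le\beta<1$, take

$$w_k=x_k-x_{k-1},\qquad \xi_k=x_k+\frac{\beta}{1-\beta}w_k,\qquad h=\frac{\gamma}{1-\beta}.$$

Theorem 1.1 applies to every convergent pair $(\gamma,\beta)$. This includes the classical range $\gamma<2(1-\beta)$ [15]. There, $f(x_k)+\frac{\beta}{2\gamma}\|w_k\|^2$ decreases by at least $\big(\frac{1-\beta}\gamma-\frac12\big)\|w_{k+1}\|^2$, so $w_k\to0$ and $g_k\to0$.

*Nesterov's method.* Let $y_k=x_k-g_k$ and $x_{k+1}=y_k+\beta(y_k-y_{k-1})$, with $0\le\beta<1$. Put $h=1/(1-\beta)$, $w_{k+1}=y_k-y_{k-1}$ and $\xi_{k+1}=y_k+(h-1)w_{k+1}$. Then

$$x_k=\xi_k-\beta(h-1)w_k,\qquad \xi_{k+1}=\xi_k-hg_k,\qquad w_{k+1}=\beta w_k-g_k .$$

With $\kappa=0$, (2.1) gives $\phi_k\ge0$ and $\langle g_k,\xi_{k+1}\rangle\ge h\phi_k-(h-1)\phi_{k-1}$. Therefore $\|\xi_{k+1}\|^2+2h(h-1)\phi_k$ decreases by at least $h^2\|g_k\|^2$ at each step $k\ge1$. The method is convergent for every such $\beta$.

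*Delays and step-size patterns.* Gradient descent with a fixed delay and a positive step has the form (1.1), with the pending gradients as memory. A repeated pattern of positive steps has no memory, and $b$ is the pattern itself. Both are covered whenever they are convergent, with no further bound on the steps.

### 9.2 The padding cannot be omitted

Take Nesterov's method with $\beta>1/2$, so that $h>2$, and let $\kappa=0$.

First let $K_1=0$ and fix $K_2$. Take $x_0=1$ and

$$f'(x)=\max\{x,-\tau\},\qquad \tau=\frac{h-1}{1+K_2+h(N-1)} .$$

The first gradient is $1$. If all later gradients are $-\tau$, then $\xi$ increases from $\xi_1=1-h$ to the output $-\tau$, and

$$w_k=-\beta^{k-1}+\tau h(1-\beta^{k-1})\qquad(k\ge1).$$

The queries $x_1,\dots,x_{N-1}$ then form a convex sequence. For large $N$, both $x_1=-\beta$ and $x_{N-1}\le\xi_{N-1}$ are at most $-\tau$. So this is the actual run. Its final gradient exceeds the bound (1.3) by a factor tending to $h-1>1$.

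Next let $K_2=0$ and fix $K_1$. Take $f'(x)=\min\{x,\tau\}$, and choose $x_0$ so that the decreasing sequence of queries ends at $\tau$. The output is

$$x_n=x_0-S\tau=-h(h-1)(1-\beta^N)\tau .$$

Its gradient exceeds the bound (1.3) by a factor tending to $h(h-1)$.

### 9.3 Scope

Some restriction on $\kappa$ is necessary. For gradient descent with step $h\in(1,2)$ and $N\ge1$, the polynomial $\Pi$ vanishes at $\kappa=1/h$, although other quadratics in that class are not solved exactly.

The theorem fixes the method first. It does not cover parameters that are retuned as $\kappa\to0$, where the worst-case rate can exceed the quadratic rate [13]. It also does not cover zero or negative weights $b_a$, as in the extragradient method. The proof gives no explicit values of $K$ and $\kappa_0$.

This manuscript was written by an AI system. Its proofs have not been machine-checked or peer reviewed.
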